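# Fair Division of Chores with Budget Constraints and Subjective Disutilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkind, Igarashi and Teh showed that an EF2 allocation of indivisible chores under budget constraints can be computed in polynomial time, provided that all disutility functions are identical. We remove this assumption. Sizes remain objective, but each of the $n$ agents has an arbitrary additive disutility function, as does the housekeeper who receives the leftover chores. For every $\varepsilon\in(0,1]$, we compute in polynomial time a $(1+\varepsilon)$-EF$k$ allocation with $k=O(\varepsilon^{-1}\log 2n)$. A loss of this kind is unavoidable: already for three agents, exact EF$k$ can fail for every $k$, and $k=\Omega(1/\varepsilon)$ is necessary. If the sizes differ by a factor of at most $\gamma$, we obtain exact EF$\lceil3\gamma\rceil$, which is optimal up to a constant factor. We also obtain EF1 for identically-sized chores and EF for divisible chores.

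## 1 Introduction

Mira, Jon and Theo share a house, and can spare three, six and twenty hours a week for housework. They agree on how long each task takes, but not on how unpleasant it is: Mira would rather scrub the bathroom than iron, while Jon feels the opposite. Whatever they cannot fit in goes to a paid housekeeper, who has opinions of her own. Can they divide the work so that nobody finds a part of her share that would fit into another resident's week and is worse than that resident's entire share?

Elkind, Igarashi and Teh [6] formalized this question for the case where everyone has the same disutility function. They proved that EFX allocations exist and that EF2 allocations can be found in polynomial time, and they left subjective disutilities for future work.

With a common disutility function, their fairness conditions are the same inequalities as those for goods with identical valuations. Recent algorithms for goods [9, 10] therefore improve EF2 to EF1. This correspondence ends once disutilities differ. For goods, only agent $j$ judges whether her bundle is valuable enough. For chores, her bundle must look burdensome enough to $n$ other people at once.

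### 1.1 Our Contributions

We allow arbitrary additive disutilities for the agents and the housekeeper, while keeping objective sizes and hard budgets.

In Section 3, we show that for every $k$ there is a three-agent instance with no EF$k$ allocation, even if envy by a factor of $1+\frac1{20(k+1)}$ is tolerated. If sizes are subjective too, no guarantee holds with a constant factor and a constant $k$.

Section 4 contains our main result, a deterministic polynomial-time algorithm that finds a $(1+\varepsilon)$-EF$k$ allocation with $k=O(\varepsilon^{-1}\log 2n)$. The bound does not depend on the number of chores, their sizes, or the budgets. It is optimal up to a constant factor for each fixed $n\ge3$, and up to a factor of $O(\log n)$ when $n$ grows. The improvement over [6, 9, 10] is in scope: for identical disutilities, the known EF1 guarantee remains stronger.

Section 5 gives exact guarantees that do not depend on $n$. These are EF$\lceil3\gamma\rceil$ when sizes differ by a factor of at most $\gamma$, and EF1 when sizes are identical. Section 6 gives EF for divisible chores. The last two results extend Theorems 5 and 9 of [6] to subjective disutilities with no loss in fairness.

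### 1.2 Related Work

Wu et al. [13] introduced budget constraints for goods. For identical valuations, Gan et al. [7] computed $1/2$-EF1 allocations, and Barman et al. [3] computed EF2 allocations. Barman et al. [4] obtained EFX in pseudopolynomial time with subjective values and sizes. Hu et al. [9] recently gave a polynomial-time EF1 algorithm, which Lim and Teh [10] extended to subjective sizes. We know of no earlier guarantee for indivisible chores with subjective disutilities in the model of [6].

We use several known ideas. Our picking procedure combines the simultaneous eating rule of Bogomolnaia and Moulin [5] with list scheduling [8]. Aligning the agents' turns at the end of the process resembles the reversed picking sequences of Wu et al. [14]. Restricting choices so that the process can still be completed is in the spirit of Aziz and Brandl [1].

Our final step hands out one item from each sorted block, as in Barman et al. [2]. It sets large items aside before balancing, as in Manurangsi and Suksompong [11], and is derandomized by Raghavan's method [12].

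## 2 Preliminaries

Write $[z]=\{1,\dots,z\}$. There are $n$ agents and a set $C$ of $m$ chores, and the housekeeper has index $n+1$. Chore $c$ has size $s(c)>0$, and agent $j\in[n]$ has budget $B_j>0$. Each $i\in[n+1]$ assigns to $c$ a disutility $d_i(c)\ge0$, and hence a *density* $\rho_i(c)=d_i(c)/s(c)$. Sizes and disutilities are additive, and all numbers are rationals given in binary.

When $i$ is fixed, let $Y_{>x}=\{c\in Y:\rho_i(c)>x\}$. For every $Y\subseteq C$ and $\lambda\ge0$,
$$\int_\lambda^\infty s(Y_{>x})\,dx=\sum_{c\in Y}\max\{0,\;d_i(c)-\lambda s(c)\}.\tag{1}$$
In particular, the integral from $0$ equals $d_i(Y)$.

### 2.1 Indivisible Chores

An *allocation* is a partition $(A_1,\dots,A_{n+1})$ of $C$. It is *feasible* if $s(A_j)\le B_j$ for all $j\in[n]$.

**Definition 1 (Approximate envy-freeness up to $k$ chores).** Let $\alpha\ge1$ and let $k$ be a positive integer. A feasible allocation is *$\alpha$-EF$k$* if for all $i\in[n+1]$, $j\in[n]$ and $S\subseteq A_i$ with $s(S)\le B_j$, some $R\subseteq S$ with $|R|\le k$ satisfies
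$$d_i(S\setminus R)\le\alpha\, d_i(A_j).$$

We write EF$k$ for $1$-EF$k$. For identical disutilities, this is the notion of [6]. The condition is trivial when $i=j$.

### 2.2 Divisible Chores

A *fractional bundle* is a vector in $[0,1]^C$. Sizes, disutilities and identity (1) extend linearly. An allocation consists of fractional bundles $X_1,\dots,X_{n+1}$ that sum to the all-ones vector.

**Definition 2 (Envy-freeness for divisible chores).** A feasible allocation is *EF* if $d_i(Y)\le d_i(X_j)$ for all $i\in[n+1]$, $j\in[n]$ and $0\le Y\le X_i$ with $s(Y)\le B_j$.

**Modeling assumptions.** Elkind et al. note that there is no canonical disutility function for the housekeeper when the agents disagree. Our algorithms work for every additive choice, such as her own opinion, her working time, or the agents' average.

The appendix of [6] asserts that its algorithm for divisible chores covers subjective disutilities if the housekeeper's envy towards $j$ is instead measured by $d_j$. That requirement cannot always be met. Take two agents with budget $1$ and two divisible chores of size $3$, where agent $j$ minds only chore $j$. The housekeeper keeps at least one unit of each chore, so agent $j$ must spend her whole budget on chore $j$. The agents then envy each other.

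## 3 Non-existence of EF$k$ Allocations for Indivisible Chores

We begin by showing that the exact guarantees of [6] do not survive subjective disutilities.

**Theorem 1.** *For every $k\ge1$, there is an instance with three agents that has no $\left(1+\frac1{20(k+1)}\right)$-EF$k$ allocation. In this instance, all sizes are $1$ or $10(k+1)$, and the housekeeper's disutility is the sum of the agents' disutilities.*

*Proof.* Let $K=k+1$, $h=10K$, $M=4Kh$ and $\alpha=1+\frac1{2h}$. The budgets are $B_1=Kh$, $B_2=Kh+h/2$ and $B_3=Mh$. There are $4B_3$ chores of each of two types.

| type | size | $d_1=d_2$ | $d_3$ | $d_4$ |
|---|---|---|---|---|
| short | $1$ | $1/2$ | $0$ | $1$ |
| long | $h$ | $0$ | $h+1$ | $h+1$ |

Suppose that an $\alpha$-EF$k$ allocation gives agent $j$ exactly $x_j$ short and $y_j$ long chores. Then $d_4(A_j)=s(A_j)+y_j$. By feasibility, the housekeeper holds at least $B_3$ chores of each type.

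First, the housekeeper compares $M$ long chores with $A_3$, so $(M-k)(h+1)\le\alpha(Mh+y_3)$. If $y_3\le k$, this gives $M/2\le k(h+3)$, which is false. Thus agent 3 holds at least $K$ long chores. Any $K$ of them fit within $B_2$, so her comparison with agent 2 forces $y_2\ge1$.

Consequently $x_1,x_2\le B_1$, and each of agents 1 and 2 can compare all her short chores with the other's bundle. Hence
$$|x_1-x_2|\le k+(\alpha-1)B_1<2K.$$

Finally, for $j\in\{1,2\}$, the housekeeper compares $B_j$ short chores with $A_j$. Since $y_j\le K$ and $B_j+K\le2Kh$,
$$B_j-k\le\alpha\,(s(A_j)+y_j)\le s(A_j)+2K.$$
So $B_j-3K<s(A_j)\le B_j$, and $s(A_2)-s(A_1)$ differs from $h/2$ by less than $3K$.

However, $s(A_2)-s(A_1)=(x_2-x_1)+(y_2-y_1)h$. Therefore a multiple of $h$ differs from $h/2$ by less than $5K=h/2$, a contradiction. $\square$

Adding agents with budget $1/2$ extends the theorem to every $n\ge3$. Thus, $(1+\varepsilon)$-EF$k$ can be guaranteed only if $k+1>1/(20\varepsilon)$.

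The next result explains why we keep sizes objective. With subjective sizes, every constraint involving $B_j$ is evaluated using agent $j$'s sizes.

**Proposition 1.** *If both sizes and disutilities are subjective, then for every $\alpha\ge1$ and $k\ge1$, some instance with $k+3$ agents has no $\alpha$-EF$k$ allocation.*

*Proof.* Let $K=k+1$, $n=K+2$ and $N=\lceil2\alpha\rceil+1$. All budgets are $KN$, and for each $i\in[n]$ there are $(n+1)KN$ chores of type $i$. Such a chore has size $1$ and disutility $1$ for agent $i$, and size $N$ and disutility $0$ for the other agents. The housekeeper has disutility $1$ for every chore.

In an $\alpha$-EF$k$ allocation, her comparison with agent $i$ gives $|A_i|\ge(KN-k)/\alpha\ge2K$. At most $K$ of these chores have types other than $i$, so agent $i$ holds at least $K$ chores of her own type. Some type $i\ne1$ is absent from $A_1$, so $d_i(A_1)=0$. Any $K$ type-$i$ chores of agent $i$ fit within agent 1's budget and violate $\alpha$-EF$k$. $\square$

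## 4 Computing $(1+\varepsilon)$-EF$k$ Allocations for Indivisible Chores

The algorithm of [6] allocates the densest chores first. We instead let each agent take the chore that is *least* dense for her, and let agents with larger budgets start earlier, so that everyone finishes together. Whatever an agent takes is then, in her eyes, no denser than what she leaves to others.

In a *picking run*, each participating agent $j$ has a *quota* $a_j\ge0$. Her *clock* is $a_j$ minus the total size she has picked so far in the run. Each pick is made by an agent whose clock is largest.

**Lemma 1.** *Consider a picking run in which all chores have size at most $h$ and the total size picked lies in $[U,U+h]$, where $U=\sum_ja_j$.*

*(a) The size picked by each agent is within $h$ of her quota.*

*(b) The clocks of agents with equal quotas always differ by at most $h$.*

*(c) If $i$ picks when her clock is at most $a_j$, then in any period starting with this pick, the size picked by $i$ exceeds that picked by $j$ by at most $2h$.*

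*Proof.* Once an agent has picked, her clock is at least the largest clock minus $h$. Indeed, it was largest before her latest pick, and clocks never increase. This gives (b).

For (c), at the start of the period, $j$'s clock is at least $i$'s minus $h$, either by this observation or because it still equals $a_j$. At the end, $i$'s clock is at least $j$'s minus $h$.

For (a), just before a chore $c$ is picked, the clocks sum to at least $s(c)-h$. As this bound is nonpositive, the largest clock is also at least $s(c)-h$. So no clock falls below $-h$. If some final clock exceeded $h$, all final clocks would be nonnegative, and the total size picked would be less than $U$. $\square$

A single run has error proportional to the largest size, which may far exceed some budgets. We therefore use one run for each scale, and reserve small chores for the later runs.

Fix a rational $\varepsilon\in(0,1]$. Put $\delta=1/\lceil100/\varepsilon\rceil$ and $h_r=\delta2^r$ for $r\in\mathbb Z$. A chore has *level* $r$ if $h_{r-1}<s(c)\le h_r$. Define
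$$b_j=\frac{B_j}{1+12\delta},\qquad t_j=\lceil\log_2b_j\rceil,\qquad T=\max_jt_j.$$
Let $w_{j,r}$ be the length of $(2^{r-1},2^r]\cap(0,b_j]$, and let $W_r=\sum_jw_{j,r}$. Let $r_0$ be the minimum of all chore levels and all $t_j$.

At any moment, let $L_r$ be the set of unpicked chores of level $r$. Define the *overflows* by $o_r=0$ for $r<r_0$, and otherwise by
$$o_r=\max\{0,\;o_{r-1}+s(L_r)-W_r\}.$$
Level $r$ is *open* if $o_r>0$ and *closed* otherwise. Overflows are recomputed after each pick. They never increase, so closed levels stay closed.

During phase $r$, the *barrier* is the highest closed level $q<r$. An unpicked chore is *available* if its level lies in $(q,r]$. A pick is *free* if level $r-1$ is open just before it, and *forced* otherwise. Within a phase, free picks precede forced ones, and forced picks have level exactly $r$.

**Algorithm 1: SparsestFirst**

1. Give all chores of level greater than $T$ to the housekeeper.
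2. *Phase $T+1$.* While some chore is available, the housekeeper picks an available chore minimizing $\rho_{n+1}$.
3. For $r=T,T-1,\dots,r_0$, perform *phase $r$*:
   - Set $U_r=o_{r-1}+s(L_r)$.
   - Give each agent with $t_j\ge r$ the quota $a_{j,r}=\min\{w_{j,r},\theta_r\}$, where $\theta_r\ge0$ makes the quotas sum to $U_r$.
   - Perform a picking run until no chore is available. On her turn, agent $j$ picks an available chore minimizing $\rho_j$.
4. For each $r<T$, let $N_r=\{j\in[n]:t_j>r\}$. Take back the chores that agents in $N_r$ obtained by forced picks in phase $r$, and call this set the *pool* $P_r$. Sort it by nonincreasing size and split it into consecutive *groups* of $|N_r|$ chores. Pad the last group with dummies of size and disutility zero.
5. Give each agent in $N_r$ one chore from each group of $P_r$, using one of the $|N_r|$ cyclic shifts of a fixed assignment. Choose the shifts as in Lemma 5 of the appendix. Discard the dummies and return the allocation.

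We first check the running time.

**Theorem 2.** *Algorithm 1 is well defined, and returns an allocation in time polynomial in the encoding length of the instance and $\varepsilon$.*

*Proof.* If level $r-1$ is open during phase $r$, then the level just above the barrier is open and must contain an available chore. So phase $r$ ends exactly when $L_r$ is empty and level $r-1$ is closed. It follows that every chore is allocated. It also follows that level $r\le T$ is closed when phase $r$ starts. Hence $U_r\le W_r$, and $\theta_r$ exists.

There are polynomially many phases and at most $m$ picks. Each pick and each $\theta_r$ can be computed in polynomial time, as can the shifts by Lemma 5. $\square$

We can now state the main result, which is proved in the appendix.

**Theorem 3.** *For objective sizes, arbitrary budgets and arbitrary additive disutilities $d_1,\dots,d_{n+1}$, Algorithm 1 returns a feasible $(1+\varepsilon)$-EF$k$ allocation with*
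$$k=4\lceil100/\varepsilon\rceil\left(\lceil\log_2(3n^2)\rceil+1\right).$$

## 5 Computing EF$k$ Allocations in Special Cases for Indivisible Chores

Theorem 1 relies on chores of very different sizes. When the sizes are comparable, a single picking run gives an exact guarantee. Disutilities remain arbitrary and additive in this section.

### 5.1 Chores of Comparable Sizes

**Theorem 4.** *If the largest size is at most $\gamma$ times the smallest, an EF$\lceil3\gamma\rceil$ allocation can be computed in polynomial time.*

*Proof.* Let $h$ be the largest size, $b_j=\max\{B_j-h,0\}$ and $W=\sum_jb_j$. The housekeeper takes her least dense chores one at a time until the remaining size $U$ is at most $W$. The agents divide the rest in a picking run with quotas $a_j=\min\{b_j,\theta\}$ summing to $U$, each always taking her least dense remaining chore. Picks occur only at positive clocks, so the allocation is feasible.

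Fix $i\ne j$ and $S\subseteq A_i$ with $s(S)\le B_j$. We claim that for every $x\ge0$,
$$s(S_{>x})\le s((A_j)_{>x})+3h.$$
Assume $S_{>x}\ne\emptyset$, and consider $i$'s first pick of density greater than $x$. All later picks also have $\rho_i>x$. There are three cases.

- If $i$ is the housekeeper, then $U>W-h$, so $a_j\ge b_j-h$. Lemma 1(a) gives $s((A_j)_{>x})=s(A_j)\ge B_j-3h$.
- If $i$ is an agent whose clock exceeds $a_j$, then $a_j=b_j$ and $j$ has not yet picked. Hence $s((A_j)_{>x})\ge B_j-2h$.
- Otherwise, Lemma 1(c) gives the claim.

Let $R$ consist of the $\lceil3\gamma\rceil$ chores of $S$ with the highest $\rho_i$, or all of $S$ if there are fewer. If $(S\setminus R)_{>x}$ is nonempty, then $R\subseteq S_{>x}$ and $s(R)\ge3h$. Thus $s((S\setminus R)_{>x})\le s((A_j)_{>x})$ for all $x\ge0$, and (1) completes the proof. $\square$

By Theorem 1, the linear dependence on $\gamma$ is necessary.

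### 5.2 Identically-Sized Chores

**Theorem 5.** *If all chores have the same size, an EF1 allocation can be computed in polynomial time.*

*Proof.* Scale the sizes to $1$ and let $b_j=\lfloor B_j\rfloor$. The housekeeper takes her cheapest chores until at most $\sum_jb_j$ remain. Starting from zero quotas, repeatedly increment a smallest quota among those with $a_j<b_j$, until the quotas sum to the number of remaining chores. In rounds $p=\max_ja_j,\dots,1$, each agent with $a_j\ge p$ takes her cheapest remaining chore.

Fix $i\ne j$ and a nonempty $S\subseteq A_i$ with $|S|\le b_j$. If $a_j<b_j$, then the housekeeper has nothing and all quotas are at most $a_j+1$. So $|S|\le a_j+1$ in every case.

List $S$ as $c_1,c_2,\dots$ in reverse order of picking. For $p\ge2$, chore $c_p$ was picked before round $p-1$ began. It therefore costs $i$ no more than the chore that $j$ picked in round $p-1$. Summing gives $d_i(S\setminus\{c_1\})\le d_i(A_j)$. $\square$

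## 6 Computing EF Allocations for Divisible Chores

For divisible chores, a picking run becomes a simultaneous eating process with staggered starts, and no error remains.

**Theorem 6.** *For divisible chores with objective sizes and arbitrary additive disutilities, an EF allocation exists and can be computed in polynomial time.*

*Proof.* The housekeeper takes her least dense material until size $U=\min\{s(C),\sum_jB_j\}$ remains. Choose quotas $a_j=\min\{B_j,\theta\}$ summing to $U$. During the time interval $[-a_j,0]$, agent $j$ consumes her least dense remaining chore at unit speed, breaking ties by a fixed order. The process changes only when an agent starts or a chore runs out, so it can be simulated in polynomial time.

Fix $i\ne j$, $Y\le X_i$ with $s(Y)\le B_j$, and $x\ge0$ with $s(Y_{>x})>0$. If $i$ is the housekeeper, then $a_j=B_j$ and all of $X_j$ has $\rho_i>x$.

Otherwise, let $-y$ be the first time at which $i$ consumes material with $\rho_i>x$. Then $s(Y_{>x})\le\min\{y,B_j\}$. All material consumed from that time on has $\rho_i>x$, and $j$ receives $\min\{y,a_j\}$ of it. This equals $\min\{y,B_j\}$ because $y\le\theta$.

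In both cases $s(Y_{>x})\le s((X_j)_{>x})$, so (1) gives $d_i(Y)\le d_i(X_j)$. $\square$

## 7 Conclusion

With objective sizes and subjective additive disutilities, no constant $k$ guarantees exact EF$k$ under budget constraints. Nevertheless, envy can be brought within a factor of $1+\varepsilon$ in polynomial time by disregarding $O(\varepsilon^{-1}\log 2n)$ chores per comparison. For three or more agents, the dependence on $\varepsilon$ is optimal.

We do not know whether the logarithmic factor is needed. Other open questions are whether exact EF1 is attainable for two agents, and whether $\alpha$-EF1 is always attainable for some constant $\alpha$.

## Appendix A: Proof of Theorem 3

We first bound the size that each agent receives in each phase. We then split disutility into two parts and compare them separately. Throughout, we use $\delta\le1/100$ and $\sum_{p\le r}h_p\le2h_r$.

### A.1 Phases and Feasibility

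**Lemma 2.** *The phases have the following properties.*

*(a) The total size picked in phase $r\le T$ lies in $[U_r,U_r+h_r]$.*

*(b) If level $r\le T$ is ever open, then $a_{j,r}\ge w_{j,r}-h_r$ for every agent with $t_j\ge r$.*

*(c) If $i\in[n+1]$ picks $c$ when the barrier is $q$, then every chore $c'$ picked later in a phase $p>q$ satisfies $\rho_i(c')\ge\rho_i(c)$.*

*Proof.* (a) During phase $r$, the quantity $o_{r-1}+s(L_r)$ falls from $U_r$ to $0$. Picking $c$ lowers it by at most $s(c)$. All levels from that of $c$ up to $r-1$ are open before the pick, so the decrease is exactly $s(c)$ unless one of them closes. A pick that closes level $p$ has size at most $h_p$, and each level closes at most once. The exceptional picks therefore have total size at most $\sum_{p<r}h_p\le h_r$.

(b) Level $r$ closes before phase $r$. The pick that closes it lowers $o_{r-1}+s(L_r)$ by at most $h_r$, from a value above $W_r$. Afterwards, no chore of level at most $r$ is available until phase $r$. Hence $\sum_j(w_{j,r}-a_{j,r})=W_r-U_r\le h_r$, and every term of this sum is nonnegative.

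(c) Level $q$ stays closed, so the level of $c'$ lies in $(q,p]$. As $p$ is at most the phase in which $c$ was picked, $c'$ was available at that time. $\square$

By (a), Lemma 1 applies to each phase $r\le T$ with $h=h_r$. Let $A_j^r$ be the set of chores in $j$'s final bundle that were picked, by anyone, in phase $r$.

**Lemma 3.** *For $r_0\le r\le t_j$, we have $|s(A_j^r)-a_{j,r}|\le3h_r$. Consequently, the allocation is feasible.*

*Proof.* If $r=t_j$, agent $j$ keeps her picks, and Lemma 1(a) applies.

Otherwise $j\in N_r$. All agents in $N_r$ have the same quota, since each has $w_{j,r}=2^{r-1}$. By Lemma 1(b), the total sizes of their free picks differ by at most $h_r$. Their shares of $P_r$ also differ in size by at most $h_r$, because every chore in a group is at least as large as every chore in the next. So their final totals differ by at most $2h_r$. Redistribution preserves the average of these totals, which is within $h_r$ of the common quota.

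Finally, $s(A_j)\le b_j+6h_{t_j}\le(1+12\delta)b_j=B_j$. $\square$

Together with Lemma 2(b), this gives, for $r_0\le r\le t_j$,
$$s(A_j^r)\ge w_{j,r}-4h_r\quad\text{if level $r$ is ever open, or if }a_{j,r}=w_{j,r}.\tag{2}$$

### A.2 Splitting the Disutility

Fix distinct $i\in[n+1]$ and $j\in[n]$. All notation below refers to this pair, and density means $\rho_i$. Put $t_{n+1}=T+1$ and $b_{n+1}=\infty$, and let
$$t=\min\{t_i,t_j\},\qquad b=\min\{b_i,b_j\},\qquad \bar A_j=\bigcup_{p\le t}A_j^p.$$
Then $2^{t-1}<b\le2^t$, so $\sum_{p\le t}h_p\le4\delta b$.

We distinguish three sets of chores held by $i$.

- The set $E$ of *early* chores consists of her picks of level less than $t$ made either in a phase above $t$, or in phase $t$ with her clock greater than $a_{j,t}$. These picks are free, so she keeps them.
- The set $G_i$ consists of her free picks in phases $r\le t$ made with her clock at most $a_{j,r}$.
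- The set $F_i$ is her final share of the pools $P_r$ with $r<t$.

For the housekeeper, $G_i=F_i=\emptyset$. For an agent, $a_{i,r}=a_{j,r}$ whenever $r<t$. So in both cases, every chore of $A_i$ with level less than $t$ lies in $E\cup G_i\cup F_i$.

Let $G_j$ be the set of all free picks of $j$ in phases $r\le t$, and let $F_j$ be her share of the pools $P_r$ with $r<t$. These are disjoint subsets of $\bar A_j$.

For $c\in E$, let $q(c)$ be the barrier when $c$ was picked. It is below the level of $c$, so $q(c)\le t-2$. Since closed levels stay closed, $q(c)$ is nondecreasing along the early picks. For $p\le t$, define
$$\lambda_p=\max\{\rho_i(c):c\in E,\ q(c)<p\},$$
where the maximum of the empty set is $0$.

Define the *base* $f(c)=d_i(c)$ for $c\in E$, and $f(c)=\lambda_ps(c)$ for any other chore picked in a phase $p\le t$. The *excess* is $e(c)=d_i(c)-f(c)$. Both functions extend additively, and both are determined before the shifts are chosen.

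**Lemma 4.** *The excess is nonnegative on $G_i$, on $\bar A_j$, and on every pool $P_p$ with $p<t$. Moreover, if $c\in E$, then $b=b_j$, $t=t_j$ and*
$$\sum_{q(c)<p\le t}s(A_j^p)\ \ge\ b-2^{q(c)}-16\delta b\ \ge\ b/3.\tag{3}$$

*Proof.* If $E=\emptyset$, then $e=d_i$ and there is nothing to prove. Let $c\in E$.

If $c$ was picked in a phase above $t$, then $t_i>t_j$ and level $t$ was open at that time. If it was picked in phase $t$, then $a_{i,t}>a_{j,t}$, so $b_i>b_j$ and $a_{j,t}=w_{j,t}$. In both cases $b=b_j$ and $t=t_j$, and all levels strictly between $q(c)$ and $t$ were open. Summing (2) gives the first inequality in (3). The second follows from $2^{q(c)}\le2^{t-2}<b/2$.

As $t=t_j$, the set $A_j^t$ consists of $j$'s own picks, and she cannot pick while $i$'s clock exceeds $a_{j,t}$. So every chore named in the first assertion was picked after all early chores. If it was picked in phase $p$, Lemma 2(c) shows that its density is at least $\lambda_p$. $\square$

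### A.3 Comparing the Excess

Let $\Lambda=\lceil\log_2(3n^2)\rceil$. We first specify the shifts.

**Lemma 5.** *The shifts can be chosen in polynomial time so that, for every ordered pair $(i,j)$ of distinct agents, some $Z\subseteq F_i$ satisfies $|Z|\le4\Lambda/\delta$ and $e(F_i\setminus Z)\le(1+3\delta)\,e(F_j)$.*

*Proof.* Consider independent, uniformly random shifts for all groups. Each agent in $N_r$ then receives a given $c\in P_r$ with probability $\pi(c)=1/|N_r|$.

A *test* consists of a number $\eta\in\{\delta,-\delta\}$ and a variable $Y=\sum_gY_g$, where $Y_g\in[0,1]$ depends only on the shift of group $g$. Given at most $3n^2$ tests, let
$$\Phi=\sum_{\text{tests}}\ \prod_g\frac{1+\eta Y_g}{1+\eta\,\mathbb EY_g}.$$
Then $\mathbb E\Phi\le3n^2$. Its conditional expectation given some shifts is obtained by keeping only their factors. We can therefore fix the shifts one at a time, in polynomial time, so that finally $\Phi\le3n^2$.

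For each test, the inequality $(1+\eta)^y\le1+\eta y$ on $[0,1]$ now gives $(1+\eta)^Y\le\exp(\Lambda+\eta\,\mathbb EY)$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$, we obtain
$$\begin{aligned}Y&\le(1+\delta)(\mathbb EY+\Lambda/\delta)&&\text{if }\eta=\delta,\\ Y&\ge(1-\delta)(\mathbb EY-\Lambda/\delta)&&\text{if }\eta=-\delta.\end{aligned}\tag{4}$$

It remains to choose at most three tests for each pair $(i,j)$. List the chores of positive excess in $\bigcup_{p<t}P_p$ by nonincreasing excess. Let $H$ be the shortest prefix with $\sum_{c\in H}\pi(c)\ge2\Lambda/\delta$, or the whole list if there is no such prefix. Put $Z=F_i\cap H$.

The first test is $|Z|$, with $\eta=\delta$. By (4),
$$|Z|\le(1+\delta)(3\Lambda/\delta+1)\le4\Lambda/\delta.$$
If $H$ is the whole list, then $e(F_i\setminus Z)=0$ and no further test is needed.

Otherwise, let $u>0$ be the smallest excess in $H$. Add the test $Y'=e(F_i\setminus H)/u$ with $\eta=\delta$, and the test $Y''=\sum_{c\in F_j}\min\{e(c)/u,1\}$ with $\eta=-\delta$. Both agents belong to $N_p$ for all $p<t$, so $\mathbb EY''\ge\mathbb EY'+2\Lambda/\delta$. By (4),
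$$e(F_i\setminus Z)=uY'\le\frac{1+\delta}{1-\delta}\,uY''\le(1+3\delta)\,e(F_j).\qquad\square$$

Next we treat the free picks. The error they create in one phase is small relative to what $j$ receives in the following phase.

**Lemma 6.** $e(G_i)\le e(G_j)+10\delta\,d_i(A_j)$.

*Proof.* We may assume that $i$ is an agent. Let $G_i^r$ and $G_j^r$ be the parts of $G_i$ and $G_j$ from phase $r\le t$, and put $A_j^{r_0-1}=\emptyset$. We claim that for all $x\ge0$,
$$s((G_i^r)_{>x})\le s((G_j^r)_{>x})+10\delta\,s((A_j^{r-1})_{>x}).\tag{5}$$

Assume that the left side is positive, and consider the first pick in $(G_i^r)_{>x}$. It is free, so level $r-1$ is open and the barrier is at most $r-2$. By Lemma 2(c), all later picks in phases $r$ and $r-1$ have density greater than $x$.

Apply Lemma 1(c) from this pick until the free picks of phase $r$ end. This gives
$$s((G_i^r)_{>x})\le s((G_j^r)_{>x})+2h_r.$$
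Also, (2) gives $s((A_j^{r-1})_{>x})=s(A_j^{r-1})\ge(1-8\delta)2^{r-2}$. Since $2h_r=8\delta\,2^{r-2}$, inequality (5) follows.

Integrating (5) over $x\ge\lambda_r$, and using (1) and Lemma 4, yields
$$e(G_i^r)\le e(G_j^r)+10\delta\,d_i(A_j^{r-1}).$$
Summing over $r$ proves the lemma. $\square$

### A.4 Comparing the Base

**Lemma 7.** *Let $S\subseteq E\cup G_i\cup F_i$ satisfy $s(S)\le B_j$. Obtain $S'$ by deleting from $S$ the $1/\delta$ chores of $S\cap E$ that were picked last, or all of $S\cap E$ if there are fewer. Then $f(S')\le(1+84\delta)f(\bar A_j)$.*

*Proof.* If $E=\emptyset$, then $f=0$. Assume otherwise, so that $b=b_j$ and $t=t_j$.

Call a chore *$x$-heavy* if $f(c)/s(c)>x$. No chore is $x$-heavy for $x\ge\lambda_t$, so fix $0\le x<\lambda_t$. Let $q$ be the barrier of the first early pick with density greater than $x$. Then $\lambda_p>x$ exactly when $p>q$. Hence the $x$-heavy chores of $\bar A_j$ have total size $\sigma=\sum_{q<p\le t}s(A_j^p)$.

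We claim that the $x$-heavy chores of $S'$ have total size at most $b-2^q+12\delta b$.

*Case 1: $S'$ contains an $x$-heavy early chore.* Then $1/\delta$ early chores picked after it were deleted. Their barriers are at least $q$, so each has size greater than $\delta2^q$. Thus $s(S')\le B_j-2^q=b-2^q+12\delta b$.

*Case 2: $S'$ contains no such chore.* Then its $x$-heavy chores lie in $G_i\cup F_i$ and come from phases in $(q,t]$. By Lemma 3, a phase $p<t$ contributes size at most $w_{j,p}+3h_p$. In phase $t$, the chores of $G_i$ were picked while $i$'s clock fell from at most $a_{j,t}$ to at least $-h_t$, so they contribute at most $w_{j,t}+h_t$. Summing proves the claim.

By (3),
$$b-2^q+12\delta b\le\sigma+28\delta b\le(1+84\delta)\sigma.$$
Integrating over $x$, using (1) with $f$ in place of $d_i$, proves the lemma. $\square$

### A.5 Completing the Proof

The allocation is feasible by Lemma 3. Fix distinct $i\in[n+1]$ and $j\in[n]$, and let $S\subseteq A_i$ satisfy $s(S)\le B_j$. If $i$ is an agent, then also $s(S)\le B_i$. So $s(S)\le(1+12\delta)b$ in all cases.

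Delete three sets of chores from $S$, in order:

1. all chores of level at least $t$, which number at most $2/\delta+24$ because each has size greater than $\delta2^{t-1}\ge\delta b/2$;
2. the at most $1/\delta$ early chores specified in Lemma 7;
3. the chores in the set $Z$ of Lemma 5, where $Z=\emptyset$ if $i$ is the housekeeper.

At most $3/\delta+24+4\Lambda/\delta\le4(\Lambda+1)/\delta=k$ chores are deleted. The remaining set $S^*$ is contained in $E\cup G_i\cup(F_i\setminus Z)$, and the excess vanishes on $E$. Lemmas 4–7 therefore give
$$\begin{aligned}d_i(S^*)&\le f(S^*)+e(G_i)+e(F_i\setminus Z)\\&\le(1+84\delta)f(\bar A_j)+e(G_j)+10\delta\,d_i(A_j)+(1+3\delta)\,e(F_j)\\&\le(1+94\delta)\,d_i(A_j).\end{aligned}$$
The last step uses $e(G_j)+e(F_j)\le e(\bar A_j)$ and $f(\bar A_j)+e(\bar A_j)\le d_i(A_j)$. Since $94\delta\le\varepsilon$, the allocation is $(1+\varepsilon)$-EF$k$. $\square$
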